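# Full Expressiveness with Pricing Networks of Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Wang, Duan, Cheng and Deng introduced TEDI, which represents a truthful mechanism by convex pricing networks. They proved that TEDI approaches the optimal mechanism when the prior has a density, but gave no bound on the size of the networks.

We prove a quantitative version of this theorem for revenue, valid for every prior and any number of players. The loss is a fraction ε of the optimum plus a term measuring the distance from mixtures of K product distributions. The width of the networks is linear in the number m of goods. In particular, for one player whose prior is any such mixture, poly(K/ε)·m + C(K,ε) coefficients earn a 1−ε fraction of the optimal revenue.

A linear-size representation was previously known for K=1, by explicit menus. We show that explicit menus need exponentially many entries to guarantee any fixed fraction above 1/K. We also show that networks of polynomial size do not suffice for arbitrary priors.

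## 1 Introduction

A seller of many goods needs a mechanism that is truthful, nearly optimal, and small enough to store. Differentiable economics offers two representations that are truthful by construction. One lists finitely many outcomes with their prices [5, 15]. The other, TEDI [13], prices every outcome with a convex network.

The expressiveness theorem of Ma et al. [13, §3.4 and Appendix B.5] says that TEDI loses nothing in the limit of large networks. It does not say how large they must be. Their evidence that size grows slowly with m consists of experiments and an example with independent goods. Lin, Shi and Xie [12] have since proved that for one buyer with independent goods, a list of m+C_ε outcomes already earns a 1−ε fraction of the optimum. So at fixed accuracy, an exponential advantage of networks for one buyer has to come from correlation.

**Example 1.1 (Two Kinds of Buyer).** With probability 1/2, the buyer values every good at 1. Otherwise her values are independent fair bits. The pricing rule $\sum_jx_j$ extracts the full surplus $3m/4$.

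On a list of $2^{o(m)}$ outcomes, the second kind of buyer behaves almost as if every value were 1/2. The argument of Proposition 4.1 then bounds the revenue by $m/2+o(m)$.

**Definition 1.2 (Rank (Informal)).** A prior has rank at most K if the goods are independent given a hidden class that takes K values.

Example 1.1 has rank two and happens to have a simple optimal rule. In general, the seller must screen both between and within classes, and the classes may have unrelated marginals and scales. We show that a linear-size network always suffices.

### 1.1 Our Contributions

- **Full expressiveness with linear size (Theorems 2.3 and 2.4).** For fixed rank and accuracy, networks of linear width and logarithmic depth are nearly optimal. The guarantee is multiplicative, needs no density or regularity, and holds under every tie-breaking rule. Letting the rank grow recovers the theorem of [13] for revenue.
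- **Separation from discretization (Proposition 4.1).** At rank K, the best fraction that subexponential menus can guarantee is 1/K. Hence the theorem of [12] fails at every rank K≥2, while its analogue for networks holds.
- **Limits (Proposition 4.2).** The linear dependence on m is optimal, and some dependence on the rank is necessary.

We treat revenue only, whereas [13] allows more general objectives. Our additive constant C(K,ε) is of tower type, as is the one in [12]. Related works are discussed in Appendix A, and all proofs are in Appendix B.

## 2 Preliminary

We use the model of [13]. There are n players and m goods in unlimited supply. Player i has type $t_i\in[0,1]^m$, receives $x_i\in[0,1]^m$, pays $p_i$, and has utility $\langle t_i,x_i\rangle-p_i$. The type profile has law $\mathcal F$.

A *truthful* mechanism is measurable, dominant-strategy incentive compatible and individually rational. Let $\mathrm{SEU}$ be the supremum of expected revenue over truthful mechanisms. For one player with prior F, we write $\mathrm{Rev}(F)$ instead.

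Payments may be assumed nonnegative. Indeed, the zero type makes the smallest payment, that payment is nonpositive, and subtracting it from all payments preserves truthfulness.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $\mathcal W$ is the corresponding 1-Wasserstein distance, and $e_j$ is the j-th unit vector. The notation $O(\cdot)$ hides absolute constants.

**Definition 2.1 (Partial GroupMax Network [13]).** A hidden layer forms affine functions of the input x and of the previous hidden layer, with nonnegative weights on the latter. It splits these functions into groups and outputs the maximum of each group. The output $f(x,y)$ is one more affine function of the same kind. All coefficients are produced from y by ordinary feedforward networks.

The *width* is the number of affine functions per layer, and the *depth* is the number of hidden layers. If the coefficients are constants, the *size* is the number of nonzero coefficients. Our constructions use groups of size two.

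A *TEDI mechanism* gives player i a network $f_i$ and offers her every $x\in[0,1]^m$ at price $f_i(x,t_{-i})-f_i(0,t_{-i})$. She receives a utility-maximizing outcome, so the mechanism is truthful. Its revenue is always evaluated with ties broken against the seller.

**Definition 2.2 (Distance to Rank K).** Let $\mathcal R_K$ be the set of mixtures of at most K product distributions on $[0,1]^m$. Put
$$d_K(\mathcal F)=\sum_{i=1}^n\mathbb E_{t_{-i}}\Big[\min_{G\in\mathcal R_K}\mathcal W\big(\mathrm{Law}(t_i\mid t_{-i}),G\big)\Big].$$

The minimum exists because $\mathcal R_K$ is compact. We have $d_K=0$ whenever the columns $(t_{1j},\dots,t_{nj})$ are independent given a K-valued hidden variable, with arbitrary correlation inside each column. For every prior, rounding to a grid gives $d_K\le nm/\lfloor K^{1/m}\rfloor$.

### 2.1 Expressiveness Results

**Theorem 2.3 (Full Expressiveness with Linear Width).** *There are an absolute constant c and a function C such that the following holds, with*
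$$S=c\,(K/\varepsilon)^{36}\,m+C(K,\varepsilon),\qquad D=\log_2m+C(K,\varepsilon).$$
*For all $n,m,K\ge1$, all $\varepsilon\in(0,1)$ and every prior $\mathcal F$, some TEDI mechanism of width at most S and depth at most D has revenue at least*
$$(1-\varepsilon)\,\mathrm{SEU}-\frac8\varepsilon\,d_K(\mathcal F).$$
*If the players are independent, the coefficients can be constants and each network can have size at most S.*

Letting $K\to\infty$ and then $\varepsilon\to0$ gives full expressiveness without the density assumption of [13]. For correlated players, the theorem bounds the convex network over which a player optimizes. It does not bound the auxiliary networks that read $t_{-i}$.

The main work is the following special case.

**Theorem 2.4 (One Player).** *For every $F\in\mathcal R_K$, some network of size and width at most S and depth at most D has revenue at least $(1-\varepsilon)\mathrm{Rev}(F)$.*

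We use the standard discounting argument (see [8]) in the following form. A *menu* is a compact set of outcome–price pairs, and a pricing rule is identified with its graph.

**Lemma 2.5 (Discounting).** *Fix a menu, a type t, numbers $U,q_0$, and errors $\Delta_1,\Delta_2\ge0$. Suppose that:*

1. *every entry gives t utility at most $U+\Delta_1$;*
2. *some entry $(\tilde x,\tilde q)$ has $\tilde q\le q_0$ and $\langle t,\tilde x\rangle\ge U+q_0-\Delta_2$.*

*After all prices are multiplied by $1-\eta$, where $0<\eta<1$, every optimal choice of t costs at least $(1-\eta)q_0-(\Delta_1+\Delta_2)/\eta$.*

*In particular, if an optimal choice of $t'$ costs $q_0$ before discounting, then t pays at least $(1-\eta)q_0-\|t-t'\|/\eta$ afterwards.*

## 3 Design of the Pricing Rule

We compress a nearly optimal mechanism. As in [12], we group similar goods into a bounded number of blocks and average the mechanism over the locations of large values. Hidden classes create two further difficulties.

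**Challenge 1: Small Values Must Be Screened.** For one class, small values can be replaced by their means. Example 1.1 shows that this fails for two classes. We couple all classes through common quantiles and keep the dependence of each allocation on its own quantile. Quotas, computed by a small network, then limit what one class gains by imitating another.

**Challenge 2: Large Values Can Exploit a Quota.** A buyer with a large value for one good may spend her quota on that good. We need to show that the original mechanism offered an equally good deviation. For this we plant a random number of maximal small values in each block, so that planting one more is almost undetectable.

Fix $F=\sum_k\pi_kF_k$ with each $F_k$ a product distribution. Put $r_k=\mathrm{Rev}(F_k)$ and $\bar R=\sum_k\pi_kr_k$. Since payments are nonnegative,
$$\mathrm{Rev}(F)\le\bar R\le K\,\mathrm{Rev}(F).\tag{1}$$
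A class with $r_k=0$ consists of the zero type, and we ignore it. Let $1/\eta$ be an integer that is at least $\max\{20,K\}$, and set
$$H=\eta^{-3},\qquad\gamma=\eta^5,\qquad I=1/\gamma.$$

Fix a truthful mechanism with payments $p^0\ge0$. Take the closure of its menu, add $(0,0)$, and multiply all prices by $1-\eta$. Let $(x(t),p(t))$ be a measurable optimal choice from this menu for $t\in\mathbb R^m_+$, and let $u(t)$ be its utility. Then u is convex and nondecreasing, $u(0)=0$, and $0\le p(t)\le\|t\|$. By Lemma 2.5,
$$p(t')\ge(1-\eta)p^0(t)-\|t-t'\|/\eta.\tag{2}$$

### 3.1 Tails

Call j a *tail good* of a class-k type if $t_j>Hr_k$. Let $s^k$ have the law of $t/r_k$ under $F_k$, conditioned on having no tail good. Its coordinates are independent. Put $\rho_{kj}=\sup_vv\Pr_{F_k}[t_j\ge v]$. Selling separately shows that $\sum_j\rho_{kj}\le r_k$.

**Lemma 3.1.** *In class k, the expected number of tail goods is at most $\eta^3$, and $\mathbb E\|s^k\|\le1/\eta$. Types with two or more tail goods contribute at most $\eta r_k$ to $\mathbb E_{F_k}p^0$.*

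Types with one tail good will be served by one-dimensional prices. Define
$$u_j(v)=u(ve_j),\qquad u_j^*(\xi)=\max_{v\in[0,1]}\big(v\xi-u_j(v)\big).$$
Let $\nu_j(A)$ be the probability, over class and type, that j is the only tail good and $t_j\in A$.

**Lemma 3.2.** *There is a convex function $\varphi_j\ge0$ on $[0,1]$, with at most I affine pieces, such that*
$$u_j^*\big((\xi-2\gamma)^+\big)\le\varphi_j(\xi)\le u_j^*(\xi).$$
*Moreover, if $\tilde p_j(v)$ is the value of $\varphi_j$ at the largest maximizer of $v\xi-\varphi_j(\xi)$, then*
$$\int\tilde p_j\,d\nu_j\ge\int p(ve_j)\,d\nu_j(v)-\gamma\sum_k\pi_k\rho_{kj}.$$

### 3.2 Blocks and Signals

**Parameters.** For $\delta\in(0,1]$, let $\mathcal V$ be the set of multiples of $\gamma\delta$ in $(0,H]$. Put
$$W=\frac3{\eta^2\delta},\quad L=\Big\lceil\frac{2HW^2}{\eta^2}\Big\rceil,\quad\Lambda=\frac{HL+1/\eta+2}\gamma,\quad\kappa=\frac{\eta^2\gamma}{10|\mathcal V|WHL}.$$
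A *profile* consists of $K(I+|\mathcal V|)$ numbers in $[0,1]$ and K functions on $[0,\Lambda]$ that are 1-Lipschitz and vanish at 0. By the Arzelà–Ascoli theorem, the profiles can be partitioned into a finite number $N_0$ of sets of sup-norm diameter at most κ. Put
$$B=N_0+\lceil W/\kappa\rceil,\qquad\delta'=\kappa\gamma^4/B<\delta.$$

Iterate $\delta\mapsto\delta'$ starting from 1. The resulting intervals $(\delta',\delta]$ are disjoint, and $\sum_k\mathbb E\|s^k\|\le\eta^{-2}$. Hence one of the first $\eta^{-4}$ intervals satisfies
$$\sum_{k,j}\mathbb E\big[s^k_j;\ \delta'<s^k_j\le\delta\big]\le\eta^2.\tag{3}$$
Fix this δ. The numbers $|\mathcal V|,L,B$ are now bounded in terms of K and η alone.

**Large and small values.** A value $s^k_j>\delta$ is *large*. Let $q_{kj}(v)$ be the probability that $s^k_j$ is large and rounds down to $v\in\mathcal V$.

Let $Q_{kj}:[0,1]\to[0,\delta']$ be a nonincreasing quantile function of $s^k_j\mathbf 1[s^k_j\le\delta']$ conditioned on $s^k_j\le\delta$, with $Q_{kj}(1)=0$. If the conditioning event is null, take $Q_{kj}=0$. In either case $\int Q_{kj}\le\mathbb Es^k_j$.

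Put $\mu_j=\sum_k\int Q_{kj}$. Cut $(0,1]$ into I consecutive *cells* $(c_{j,a-1},c_{ja}]$, on each of which $\sum_kQ_{kj}$ has integral $\gamma\mu_j$. Let $\mu_{kja}$ be the integral of $Q_{kj}$ over cell a.

**Blocks.** Give good j the weight
$$w_j=\frac1m+\mu_j+\sum_{k,v}q_{kj}(v).$$
Lemma 3.1 gives $\sum_jw_j\le W$. The profile of j consists of the numbers $\mu_{kja}/w_j$ and $q_{kj}(v)/w_j$, and the functions $v\mapsto u_j(r_kv)/r_k$.

Consider the goods whose profiles lie in one of the $N_0$ sets. Make each good with $w_j>\kappa$ a singleton *block*. Pack the others greedily into blocks of weight in $(\kappa,2\kappa]$, leaving at most one lighter block. In total there are at most B blocks.

A subscript b on w, q or μ denotes a sum over block b. Put $\alpha_j=w_j/w_b$ for $j\in b$. For $j,j'\in b$ and every class k,
$$|\mu_{kja}-\alpha_j\mu_{kba}|\le\kappa w_j,\qquad|q_{kj}(v)-\alpha_jq_{kb}(v)|\le\kappa w_j,\tag{4}$$
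$$|u_j(v)-u_{j'}(v)|\le\kappa r_k\quad\text{for }0\le v\le\Lambda r_k.\tag{5}$$

**Signals.** A *signal* is a pair $\sigma=(k,V)$, where $V=(V_b)_b$ has at most L nonzero entries. Each nonzero entry is a level in $\mathcal V$ with $q_{kb}(V_b)>0$, so $r_kV_b\le1$. Block b is *active* if $V_b>0$. There are at most $K(|\mathcal V|+1)^B$ signals.

Independently draw $\omega_j$ uniformly from $(0,1]$ for each good, and $J_b\in b$ with law α for each block. Write $Q_k(\omega)=(Q_{kj}(\omega_j))_j$ and
$$s^\sigma=Q_k(\omega)+\sum_bV_be_{J_b}.$$

**Lemma 3.3.** *For each k, there is a coupling of $s^k$ with $(\omega,J)$ and a random class-k signal σ, independent of $(\omega,J)$, such that $\mathbb E\|s^k-s^\sigma\|\le5\eta^2$.*

### 3.3 Averaging with Planted Values

In each block, extend $J_{b,1}=J_b$ to an i.i.d. sequence $J_{b,1},J_{b,2},\dots$. Independently draw $N_b$ uniformly from $\{1,\dots,I\}$. The goods $J_{b,1},\dots,J_{b,N_b}$ are *planted*.

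Obtain $\hat s^\sigma$ from $s^\sigma$ by replacing $Q_{kj}(\omega_j)$ with $\delta'$ at every planted good. All signals use the same random draws. We have
$$\|\hat s^\sigma-s^\sigma\|\le BI\delta'\le\eta^2.\tag{6}$$

For a fixed signal $\sigma=(k,V)$, define
$$X^\sigma=x(r_k\hat s^\sigma),\quad p_\sigma=\mathbb E\,p(r_k\hat s^\sigma),\quad U_\sigma=\mathbb E\,u(r_k\hat s^\sigma),\quad y^\sigma_b=\mathbb EX^\sigma_{J_b}.$$
Let $\bar x^\sigma_j(c)$ be the expectation of $X^\sigma_j$ when $\omega_j$ is set to c. Put
$$z^\sigma_{ba}=\begin{cases}\sum_{j\in b}\alpha_j\bar x^\sigma_j(c_{ja})&\text{if }b\text{ is inactive},\\ y_b^\sigma&\text{if }b\text{ is active}.\end{cases}$$
The value of these averaged allocations to a signal $\tau=(k',V')$, in units of $r_{k'}$, is
$$\mathrm{val}(\tau,\sigma)=\sum_{b,a}\mu_{k'ba}z^\sigma_{ba}+\sum_bV'_by^\sigma_b.$$

**Lemma 3.4 (Averaging).** *The numbers $z^\sigma_{ba}$ are nonincreasing in a and are at most $y^\sigma_b+\gamma$. For all signals $\sigma=(k,V)$ and $\tau=(k',V')$,*
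$$r_{k'}\mathrm{val}(\tau,\sigma)-p_\sigma\le U_\tau+4\eta^2r_{k'},\tag{7}$$
$$r_k\mathrm{val}(\sigma,\sigma)-p_\sigma\ge U_\sigma-4\eta^2r_k.\tag{8}$$

The error in (7) is measured at the scale of the imitating class. This is why we need no relation between the scales $r_k$.

### 3.4 Quota Networks

A *bin* is a set of coordinates. A *batch* is a family of between $I^2$ and $2I^3$ disjoint bins. Its *batch function* takes the maximum of x on each bin and adds the $I^2$ largest of these maxima.

**Lemma 3.5 (Quotas).** *Let $Y_1,\dots,Y_d$ be independent, with $0\le Y_j\le\ell_j\le\delta'$. There is a nonnegative combination g of batch functions, with all bins disjoint, such that*
$$g(x)\le\sum_j\big[z\,\mathbb EY_j+\ell_j(x_j-z)^+\big]\quad\text{for all }x\in[0,1]^d,\ z\ge0,\tag{9}$$
$$\mathbb E\max_{x\in[0,1]^d}\big(\langle Y,x\rangle-g(x)\big)\le5\gamma\sum_j\mathbb EY_j+2\delta'I^3.\tag{10}$$

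To apply the lemma, slice each small value along its cells:
$$\ell_{kja}=Q_{kj}(c_{j,a-1})-Q_{kj}(c_{ja}),\qquad Y_{kja}=\min\big\{\ell_{kja},\,(Q_{kj}(\omega_j)-Q_{kj}(c_{ja}))^+\big\}.$$
Then $\sum_aY_{kja}=Q_{kj}(\omega_j)$ and $\sum_a\ell_{kja}\le\delta'$. Apply Lemma 3.5 to $(Y_{kja})_{j\in b}$ for each $k,b,a$. Let $g_k$ be the sum of the resulting functions over b and a, and put
$$E_k(\omega)=\max_{x\in[0,1]^m}\big(\langle Q_k(\omega),x\rangle-g_k(x)\big)\ge0.$$
By (10),
$$\mathbb EE_k\le5\gamma/\eta+2B\delta'I^4\le3\eta^2.\tag{11}$$

### 3.5 Theoretical Justifications

For $\tau=(k',V')$, let $h_\tau(x)=g_{k'}(x)+\sum_bV'_b\max_{j\in b}x_j$. Define
$$P(x)=\max\Big\{\max_j\varphi_j(x_j),\ \max_{\tau=(k',V')}\big[r_{k'}\big(h_\tau(x)-5\eta^2\big)-U_\tau\big]\Big\}.\tag{12}$$
This function is convex and nonnegative, and $P(0)=0$. Our pricing rule is $(1-\eta)P$. Theorem 2.4 follows from three properties.

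**Lemma 3.6 (No Tail Good).** *Conditioned on class k and no tail good, the expected payment under $(1-\eta)P$ is at least $(1-\eta)^2\mathbb Ep_\sigma-O(\eta)r_k$. Here σ is the random signal of Lemma 3.3.*

**Lemma 3.7 (One Tail Good).** *For every j, a type t pays at least $(1-\eta)\tilde p_j(t_j)-\|t-t_je_j\|/\eta$ under $(1-\eta)P$.*

**Lemma 3.8 (Size).** *The rule $(1-\eta)P$ is computed by a network of size and width $O(KI^7m)+C'$ and depth at most $\log_2m+C'$, where $C'$ depends only on K and η.*

## 4 Comparison with Discretization

Both results in this section concern one player. Every menu contains the outside option.

**Proposition 4.1 (Explicit Menus).** *For every $K\ge2$ and $\varepsilon>0$, there is $c_1>0$ with the following property. For every m, there is $F\in\mathcal R_K$ on which every menu with at most $\frac12e^{c_1m}$ entries earns at most $(1/K+\varepsilon)\mathrm{Rev}(F)$.*

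The fraction 1/K is sharp. Apply the theorem of [12] to the component with the largest $\pi_kr_k$. By (1), this gives $m+C_\varepsilon$ entries that earn at least $(1-\varepsilon)\mathrm{Rev}(F)/K$.

**Proposition 4.2 (Networks).** *The following bounds hold for every depth and group size.*

1. *For independent fair bits, earning $(1-\varepsilon)\mathrm{Rev}(F)$ requires size at least $(1-\varepsilon)m$.*
2. *There is an absolute $c_2>0$ such that, whenever $4\mid m$ and $K\le e^{m/32}$, some $F\in\mathcal R_K$ requires size at least $c_2K^{c_2}-m$ to earn $0.995\,\mathrm{Rev}(F)$.*

Taking K exponential in m shows that TEDI needs exponential size on some priors.

## 5 Conclusions and Future Works

For every fixed number of hidden classes, convex pricing networks of linear size are nearly revenue-optimal. Explicit menus lose this property as soon as there are two classes.

Three questions remain open. The first is whether the size can be polynomial in m and K together, for fixed accuracy. The second is whether the result extends to production costs or supply constraints. The third is whether such networks can be found efficiently, since our construction starts from a nearly optimal mechanism and gives no guarantee for gradient training.

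## A Related Works

**Representation of Pricing Rules.** GroupMax networks are due to Warin [16], and the partial version used here is from [13]. The equivalence theorem of [13] recovers prices from utilities as a convex conjugate. Formula (12) is a compressed conjugate, with one term per signal in place of one per type.

**Menu Complexity.** For independent goods, Babaioff, Gonczarowski and Nisan [2] proved an exponential bound and served very high values with single-good offers. Kothari et al. [10] studied menus described through symmetries.

The closest work is that of Lin, Shi and Xie [12]. For one buyer and K=1, their result is stronger than ours: it has the optimal leading constant and comes with an algorithm. Several of our steps appear there:

- discarding a gap between small and large values;
- grouping goods by normalized statistics;
- placing a large value on a random representative;
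- averaging choices with shared randomness.

Their bundled options treat all goods in a group equally, and Proposition 4.1 rules out any short list of options for K≥2. The additional steps here are the quantile cells shared across classes, the planting argument, and the quota networks.

**Screening with Many Goods.** Armstrong [1] studied asymptotically optimal tariffs for many goods, including tastes correlated through a common parameter. The idea of enforcing incentives by quotas across many decisions comes from Jackson and Sonnenschein [9].

**Other Techniques.** Lemma 3.1 is a standard core–tail estimate following [3, 7, 11]. Discounting is usually attributed to Nisan; see [8] for its history. Proposition 4.2(2) follows the counting approach of Dughmi, Han and Nisan [4], with a VC bound to handle real coefficients.

## B Omitted Proofs

### B.1 Proof of Lemma 2.5

Let t choose the entry with original price q. Its discounted utility is at most $U+\Delta_1+\eta q$. The discounted utility of $\tilde x$ is at least $U-\Delta_2+\eta q_0$. Hence $q\ge q_0-(\Delta_1+\Delta_2)/\eta$, which gives the first claim.

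For the second, let U be the utility of $t'$, and take $\Delta_1=\|(t-t')^+\|$ and $\Delta_2=\|(t'-t)^+\|$. ∎

### B.2 Proof of Lemma 3.1

Drop the index k. Good j is a tail good with probability $\beta_j\le\rho_j/(Hr)$, so $\sum_j\beta_j\le\eta^3$.

The vector $rs$ is stochastically dominated by t. Hence $\sum_j\Pr[s_j\ge v]\le1/v$. The sum $T=\sum_j\min\{s_j,1\}$ therefore has variance at most $\int_0^12v\cdot v^{-1}dv=2$. By Chebyshev's inequality, the grand bundle at price $r(\mathbb ET-2)^+$ sells with probability at least 1/2. Thus $\mathbb ET\le4$, and
$$\mathbb E\|s\|\le4+\int_1^H\frac{dv}v=4+3\ln(1/\eta)\le1/\eta.$$

Now condition on the set A of tail goods. The coordinates remain independent. Fix the values outside A, and subtract from the payment the value of the allocation outside A. The result is a truthful mechanism for A. So the conditional revenue is at most $r/\eta$ plus the optimal revenue from A.

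For an additive buyer with independent goods, optimal revenue is at most six times the larger of the separate-sale and grand-bundle revenues [3]. The separate-sale revenue from A is at most $\sum_{j\in A}\rho_j/\beta_j$. By a union bound, the bundle revenue is at most $|A|$ times this.

Let $N_j$ count the tail goods other than j. Summing over $|A|\ge2$ bounds the contribution by
$$\eta^2r+6\sum_j\rho_j\,\mathbb E\big[1+N_j;\ N_j\ge1\big]\le(\eta^2+12\eta^3)r\le\eta r.\qquad∎$$

### B.3 Proof of Lemma 3.2

The function $u_j$ is convex, vanishes at 0, and has slopes in $[0,1]$. Let
$$\psi(\xi)=\min\big\{1,\ \inf\{v\ge0:u_j'(v+)>\xi\}\big\}.$$
This function is nondecreasing, and for $v,\xi\in[0,1]$,
$$u_j(v)=\int_0^1(v-\psi)^+,\qquad u_j^*(\xi)=\int_0^\xi\psi.$$
The allocation $x_j(ve_j)$ is a subgradient of $u_j$ at v, so it is at most the measure of $\{\psi\le v\}$. Hence
$$p(ve_j)=v\,x_j(ve_j)-u_j(v)\le\int_0^1\psi\,\mathbf 1[\psi\le v].$$
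Put $R(c)=c\,\nu_j([c,1])$. Then $R\le\sum_k\pi_k\rho_{kj}$, and $\int p(ve_j)\,d\nu_j\le\int_0^1R(\psi)$.

For $a=1,\dots,I-1$, choose $\xi_a\in((a-1)\gamma,a\gamma)$ at which $R(\psi)$ is at least its average on that interval. Let $\varphi_j(0)=0$. Give $\varphi_j$ slope 0 on $(0,\gamma)$ and slope $\psi(\xi_a)$ on $(a\gamma,(a+1)\gamma)$.

The slope at ξ lies between $\psi(\xi-2\gamma)$ and $\psi(\xi)$, where ψ is zero on negative arguments. Integrating gives the first claim.

Finally, $\tilde p_j(v)=\gamma\sum_a\psi(\xi_a)\mathbf 1[\psi(\xi_a)\le v]$. Therefore $\int\tilde p_j\,d\nu_j\ge\int_0^{1-\gamma}R(\psi)$, which gives the second claim. ∎

### B.4 Proof of Lemma 3.3

We split $s^k$ into two vectors.

- The *large part* holds the large values rounded down to $\mathcal V$, and zeros elsewhere.
- The *small part* has j-th coordinate $s_j^k\mathbf 1[s_j^k\le\delta']$ if $s_j^k\le\delta$. Otherwise that coordinate is a fresh draw with quantile function $Q_{kj}$.

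The small part has the law of $Q_k(\omega)$ and is independent of the large part. By (3), their sum differs from $s^k$ in expected norm by at most $\eta^2+\gamma/\eta+\delta'W\le3\eta^2$.

Let N be the number of large values. Replace the large part by zero when $N>L$. Since $\mathbb EN^2\le W+W^2$, this costs at most $H\,\mathbb EN^2/L\le\eta^2$.

Draw the $V_b$ independently, with $\Pr[V_b=v]=q_{kb}(v)$ and the remaining mass at zero. On a singleton block, $V_be_{J_b}$ has exactly the law of the untruncated large part.

On any other block, $w_b\le2\kappa$. Two large values occur with probability at most $w_b^2$. The probability that j alone is large, at level v, lies between $(1-w_b)q_{kj}(v)$ and $q_{kj}(v)$. By (4), the total variation distance on this block is at most
$$2w_b^2+|\mathcal V|\kappa w_b\le5|\mathcal V|\kappa w_b.$$

Replace V by zero when it has more than L nonzero entries. The two truncated vectors have norm at most HL. They can be coupled, independently of the small part, to disagree with probability at most $5|\mathcal V|\kappa W$. This costs at most $10HL|\mathcal V|\kappa W\le\eta^2$. Take $\sigma=(k,V)$. ∎

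### B.5 Proof of Lemma 3.4

Fix σ and omit it from superscripts.

**Monotonicity.** Truthfulness makes $x_j(t)$ nondecreasing in $t_j$. Changing $\omega_j$ affects only coordinate j of $\hat s$, and that coordinate is nonincreasing in $\omega_j$. So $\bar x_j$ is nonincreasing, and so is $z_{ba}$ as a function of a.

**The bound on $z_{ba}$.** Only inactive blocks need an argument. Let b be inactive. For $j\in b$, let $\theta_j$ be the expected allocation of good j after coordinate j of $\hat s$ is raised to $\delta'$. By monotonicity, $\bar x_j\le\theta_j$.

Let $A_i$ be the expected allocation of $J_{b,1}$ when $N_b$ is set to i. Because b is inactive, the type depends on $J_{b,1},\dots,J_{b,i}$ only through the set they form. By exchangeability, $A_i$ is also the expected allocation of $J_{b,i}$.

Raising an independent α-distributed coordinate to $\delta'$ is the same as planting one more good. Therefore
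$$z_{ba}\le\sum_{j\in b}\alpha_j\theta_j=\gamma\sum_{i=2}^{I+1}A_i\le\gamma\sum_{i=1}^IA_i+\gamma=y_b+\gamma.$$

**Incentives.** We claim that
$$\big|\mathbb E\langle\hat s^\tau,X\rangle-\mathrm{val}(\tau,\sigma)\big|\le4\eta^2.\tag{13}$$
By (6), replacing $\hat s^\tau$ with $s^\tau$ costs at most $\eta^2$. Next,
$$\mathbb E\langle s^\tau,X\rangle=\sum_j\int_0^1Q_{k'j}\,\bar x_j+\sum_bV'_by_b.$$
It remains to compare the first sum with $\sum_{b,a}\mu_{k'ba}z_{ba}$.

- On each active block, both quantities lie in $[0,\max\{2\kappa,\delta'\}]=[0,2\kappa]$. The total difference is at most $2L\kappa\le\eta^2$.
- On inactive blocks, replace $\bar x_j$ on cell a by $\bar x_j(c_{ja})$. We have $\mu_{k'ja}\le\gamma\mu_j$, and $\bar x_j$ has total variation at most 1. The cost is at most $\gamma\sum_j\mu_j\le\eta^2$.
- Then replace $\mu_{k'ja}$ by $\alpha_j\mu_{k'ba}$. By (4), the cost is at most $I\kappa W\le\eta^2$.

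This proves (13). For every realization, truthfulness gives
$$u(r_{k'}\hat s^\tau)\ge r_{k'}\langle\hat s^\tau,X\rangle-p(r_k\hat s^\sigma),$$
with equality if $\tau=\sigma$. Taking expectations and using (13) yields (7) and (8). ∎

### B.6 Proof of Lemma 3.5

**Construction.** Ignore coordinates with $\ell_j=0$. Put $Z_j=Y_j/\ell_j$, and round $\ell_j$ down to a number $\lambda_j$ of the form $\delta'(1-\gamma)^i$. Then $0\le Y_j-\lambda_jZ_j\le\gamma Y_j$. The *mass* of a set of coordinates is the sum of $\mathbb EZ_j$ over that set.

Treat each rounded length λ separately. Each coordinate of mass at least γ forms its own bin. Pack the others greedily into bins of mass in $[\gamma,2\gamma)$. Then pack the bins greedily into batches of mass in $[I^2,I^2+1)$.

Every bin has mass in $[\gamma,1]$, so every batch has between $I^2$ and $2I^3$ bins. The coordinates left over have mass at most $2I^2$. Let g be the sum of all batch functions, each multiplied by its λ.

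**Proof of (9).** A batch function is at most $I^2z+\sum_j(x_j-z)^+$, with the sum over the batch. Also $\lambda\le\ell_j$ and $\lambda I^2\le\sum_j\mathbb EY_j$ on the batch. Summing over batches gives (9).

**Proof of (10).** Fix a batch with function $g_0$, and let $Z_\beta$ be the sum of the $Z_j$ over bin β. For every $x\in[0,1]^d$,
$$\sum_jZ_jx_j\le g_0(x)+\sum_\beta(Z_\beta-1)^++\Big(\sum_jZ_j-I^2\Big)^+.$$
To see this, first reduce the total of each bin to at most 1, and then reduce the total of the batch to at most $I^2$. What remains contributes at most $g_0(x)$.

For a singleton bin, $(Z_\beta-1)^+=0$. For any other bin, we use
$$(Z_\beta-1)^+\le\sum_{j<j'\in\beta}Z_jZ_{j'}.$$
This holds at the vertices of the unit cube. It then holds everywhere, since the left side minus the right is convex in each coordinate. By independence, $\mathbb E(Z_\beta-1)^+\le(\mathbb EZ_\beta)^2/2\le\gamma\,\mathbb EZ_\beta$.

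The variance of the batch total is at most its mean. Hence
$$\mathbb E\Big(\sum_jZ_j-I^2\Big)^+\le1+\sqrt{I^2+1}\le3\gamma I^2.$$
So each batch loses at most $4\gamma\lambda$ times its mass. Rounding the lengths loses at most $\gamma\sum_j\mathbb EY_j$. The leftover coordinates lose at most $2I^2\sum_{i\ge0}\delta'(1-\gamma)^i=2\delta'I^3$. Adding these gives (10). ∎

### B.7 Proof of Lemma 3.6

Use the coupling of Lemma 3.3, with $t=r_ks^k$, and put $\Delta=\|t-r_ks^\sigma\|$. Condition on σ, which leaves ω uniform. Omit σ from $y$ and $z$.

For $j\in b$ with $\omega_j$ in cell a, define
$$\hat x_j=z_{ba},\qquad\tilde x_j=(\hat x_j-2\gamma)^+.$$
By Lemma 3.4, $\tilde x_j\le(y_b-\gamma)^+$. We show that $\tilde x$ usually satisfies the second hypothesis of Lemma 2.5.

**Step 1: Concentration.** For each class $k'$, put
$$\Phi_{k'}=\sum_b\sum_{j\in b}\sum_a\big[z_{ba}\,\mathbb EY_{k'ja}+\ell_{k'ja}(\hat x_j-z_{ba})^+\big].$$
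By (9) and $\tilde x\le\hat x$, we have $g_{k'}(\tilde x)\le\Phi_{k'}$. Moreover,
$$Y_{k'ja}(\hat x_j-z_{ba})=\ell_{k'ja}(\hat x_j-z_{ba})^+.$$
Indeed, if $\omega_j$ lies before cell a, then $Y_{k'ja}=\ell_{k'ja}$ and $\hat x_j\ge z_{ba}$. If it lies after cell a, then $Y_{k'ja}=0$ and $\hat x_j\le z_{ba}$. Inside cell a, both sides vanish. Consequently
$$\mathbb E\Phi_{k'}=\mathbb E\langle Q_{k'}(\omega),\hat x\rangle=\sum_{b,a}\mu_{k'ba}z_{ba}\le1/\eta.$$

Each $\Phi_{k'}$, and also $\langle Q_k(\omega),\hat x\rangle$, is a sum over j of independent terms in $[0,\delta']$. Each therefore has variance at most $\delta'/\eta$. Let $\mathcal G$ be the event that all of these sums are within $\eta^2$ of their means. By Chebyshev's inequality,
$$\Pr[\mathcal G\mid\sigma]\ge1-(K+1)\delta'\eta^{-5}\ge1-\eta.$$

**Step 2: The price of $\tilde x$.** On $\mathcal G$, every signal τ satisfies $h_\tau(\tilde x)\le\mathrm{val}(\tau,\sigma)+\eta^2$. By (7), every signal term in (12) is at most $p_\sigma$.

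For the single-good terms, fix $j\in b$. The type $ve_{J_b}$ could choose $X^\sigma$. Taking expectations and using (5),
$$vy_b-u_j(v)\le p_\sigma+\kappa r_k\quad\text{for }0\le v\le\Lambda r_k.\tag{14}$$
Also $p_\sigma\le r_k\mathbb E\|\hat s^\sigma\|\le r_k(1/\eta+HL+1)$. So (14) gives $u_j(v)/v\ge y_b-\gamma$ at $v=\Lambda r_k$.

The ratio $u_j(v)/v$ is nonnegative and nondecreasing. Hence $u_j(v)\ge v\tilde x_j$ for all larger v. Together with (14), this gives
$$\varphi_j(\tilde x_j)\le u_j^*(\tilde x_j)\le p_\sigma+\kappa r_k.$$
Thus on $\mathcal G$ we have $P(\tilde x)\le q_0$, where $q_0=p_\sigma+\eta^2r_k$.

**Step 3: The value of $\tilde x$.** On active blocks, $\hat x_j=y_b$. So on $\mathcal G$ we have $\langle s^\sigma,\hat x\rangle\ge\mathrm{val}(\sigma,\sigma)-\eta^2$. By (8),
$$\langle t,\tilde x\rangle\ge U_\sigma+q_0-\Delta_2,\qquad\text{where }\Delta_2=6\eta^2r_k+\Delta+2\gamma\|t\|.$$

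**Step 4: All other outcomes.** For every x we have $\langle s^\sigma,x\rangle\le h_\sigma(x)+E_k(\omega)$. The term $\tau=\sigma$ in (12) then gives
$$\langle t,x\rangle-P(x)\le U_\sigma+\Delta_1,\qquad\text{where }\Delta_1=5\eta^2r_k+\Delta+r_kE_k(\omega).$$

By Lemma 2.5 and $P\ge0$, the payment is at least
$$(1-\eta)p_\sigma\mathbf 1_{\mathcal G}-(\Delta_1+\Delta_2)/\eta.$$
Now average over σ as well. Lemmas 3.1 and 3.3 and inequality (11) give $\mathbb E(\Delta_1+\Delta_2)=O(\eta^2)r_k$, and the claim follows. ∎

### B.8 Proof of Lemma 3.7

We first show that $P(\xi e_j)=\varphi_j(\xi)$. Let $j\in b$, fix $\tau=(k',V')$, and put $v=r_{k'}V'_b$. Then $v\le\min\{1,Hr_{k'}\}$.

Monotonicity of u and (5) give $U_\tau\ge\mathbb Eu_{J_b}(v)\ge u_j(v)-\kappa r_{k'}$. By Lemma 3.2 and $\gamma H=\eta^2$,
$$v\xi-\varphi_j(\xi)\le u_j(v)+2\gamma v\le U_\tau+3\eta^2r_{k'}.$$
Taking $z=0$ in (9) gives $g_{k'}(\xi e_j)\le\delta'\le\eta^2$. So the τ-term of (12) at $\xi e_j$ is at most $\varphi_j(\xi)$, as required.

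Now apply Lemma 2.5 with $U=\max_\xi(t_j\xi-\varphi_j(\xi))$ and $q_0=\tilde p_j(t_j)$. Since $P(x)\ge\varphi_j(x_j)$, we may take $\Delta_1=\|t-t_je_j\|$. Let $\tilde x=\xi^*e_j$, where $\xi^*$ is the largest maximizer. Then we may take $\Delta_2=0$. ∎

### B.9 Proof of Lemma 3.8

Each good occurs in at most KI bins, so there are at most KIm batches.

First compute all bin maxima, all block maxima, and $\max_j\varphi_j(x_j)$ by balanced binary trees. Every layer has access to x, so shorter trees can start later. All trees then end at layer $\lceil\log_2(Im)\rceil$. This uses $O(KIm)$ coefficients.

Consider a batch with bin maxima $M_1,M_2,\dots\ge0$. Its function is computed by the recurrence
$$T(i,a)=\max\{T(i-1,a),\ T(i-1,a-1)+M_i\},\qquad T(0,a)=T(i,0)=0,$$
for $i\le2I^3$ and $a\le I^2$, with missing $M_i$ set to zero. A value v is carried to the next layer as $\max\{v,v\}$. This takes $2I^3$ layers and $O(I^6)$ coefficients per batch.

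One further layer forms the sums $g_k$. The rest of (12) is a maximum of boundedly many affine functions of at most $K+B+1$ values already computed. Carrying those values and taking this maximum has a cost bounded in terms of K and η. All weights on hidden values are nonnegative. ∎

### B.10 Proof of Theorem 2.4

Put
$$A=\mathbb E[p_\sigma;\ \text{no tail good}]+\sum_j\int p(ve_j)\,d\nu_j(v).$$
By independence within classes and Lemma 3.1,
$$\sum_j\mathbb E\big[\|t-t_je_j\|;\ j\text{ is the only tail good}\big]\le\eta^2\bar R.\tag{15}$$

Apply (2) with $t'=r_k\hat s^\sigma$ when there is no tail good, and with $t'=t_je_j$ when j is the only one. Lemma 3.3, (6) and (15) bound the distances. Lemma 3.1 bounds the revenue from the remaining types. Since $\mathbb Ep^0\le\bar R$, we obtain
$$A\ge\mathbb Ep^0-O(\eta)\bar R.$$

By Lemmas 3.2, 3.6 and 3.7, together with (15) and $P\ge0$, the rule $(1-\eta)P$ earns at least
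$$(1-\eta)^2A-O(\eta)\bar R\ \ge\ \mathbb Ep^0-O(\eta)\bar R.$$
Choose $p^0$ with $\mathbb Ep^0\ge(1-\varepsilon/2)\mathrm{Rev}(F)$. By (1), it suffices to take $1/\eta$ to be a large constant multiple of $\lceil K/\varepsilon\rceil$. Lemma 3.8 gives the size bound, since $KI^7\le\eta^{-36}$. ∎

### B.11 Proof of Theorem 2.3

If $\mathrm{SEU}=0$, zero prices suffice, so assume $\mathrm{SEU}>0$.

**One player with an arbitrary prior.** Let F be at distance d from $G\in\mathcal R_K$, and put $\zeta=\varepsilon/4$. Lemma 2.5, applied along an optimal coupling, gives
$$\mathrm{Rev}(G)\ge(1-\zeta)\mathrm{Rev}(F)-d/\zeta.$$
Apply Theorem 2.4 to G with accuracy ζ, and multiply the resulting prices by $1-\zeta$. By Lemma 2.5 again, the revenue under F is at least
$$(1-3\varepsilon/4)\mathrm{Rev}(F)-8d/\varepsilon.\tag{16}$$
The change of accuracy only alters c and C.

For independent players, SEU is at most the sum of the optimal one-player revenues. So (16) proves the theorem in that case.

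**Correlated players.** Fix $\beta>0$ and a truthful mechanism with nonnegative payments and revenue at least $\mathrm{SEU}-\beta$. Fix a player i and write $y=t_{-i}$. Let $F_y$ be her conditional prior, $d(y)$ its distance to $\mathcal R_K$, and $R_0(y)\le\mathrm{Rev}(F_y)$ her conditional expected payment. The function
$$\phi(y)=(1-3\varepsilon/4)R_0(y)-8d(y)/\varepsilon$$
is bounded and measurable.

Pad all networks from (16) to one architecture of width at most S and depth at most D. Let Θ be its set of admissible coefficient vectors. Let $R(\theta,y)$ be the revenue of the corresponding pricing rule under $F_y$.

By Berge's maximum theorem, the least price of an optimal outcome is lower semicontinuous in $(\theta,t_i)$. It is also bounded for bounded θ. Hence R is measurable, and by Fatou's lemma it is lower semicontinuous in θ.

Let $\theta_1,\theta_2,\dots$ be dense in the interior of Θ. By (16) and lower semicontinuity, for each y there is a least index $a(y)$ with $R(\theta_{a(y)},y)>\phi(y)-\beta$. This index is measurable. Replace it by 1 whenever it exceeds a sufficiently large cutoff. We obtain a measurable map $\theta^*(y)$, with finitely many values, such that
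$$\mathbb ER(\theta^*(y),y)\ge\mathbb E\phi-2\beta.$$

The sign-constrained coordinates of $\theta^*$ are positive, so we may write them as softplus values, as in the implementation of [13]. By Lusin's theorem and the universal approximation theorem, $\theta^*$ is the almost sure limit of a uniformly bounded sequence of feedforward networks with these softplus outputs. By Fatou's lemma, one of them yields revenue at least $\mathbb E\phi-3\beta$.

Summing over players gives revenue at least
$$(1-3\varepsilon/4)\mathrm{SEU}-8d_K(\mathcal F)/\varepsilon-(3n+1)\beta.$$
Take $\beta=\varepsilon\,\mathrm{SEU}/(12n+4)$. ∎

### B.12 Proof of Proposition 4.1

Choose $\theta\in(0,1)$ with $(1-\theta)^{-2}\le1+\varepsilon/2$. For $k=0,\dots,K-1$, class k has probability $\theta^{-k}/Z$, where Z is the normalizing constant. Its values are independent Bernoulli$(\theta^k)$ variables. A price of 1 per good extracts the full surplus, so $\mathrm{Rev}(F)=Km/Z$.

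Replace each class by its mean type $\theta^k\mathbf 1$. This is a single-parameter problem, so a posted price is optimal [14]. Its optimal revenue is
$$\max_k\ m\theta^k\sum_{l\le k}\frac{\theta^{-l}}Z\le\frac m{Z(1-\theta)}.$$

Fix a menu with M entries and revenue $R_M$ under F. For a class-k type t, let $\Delta(t)$ be the maximum of $|\langle t-\theta^k\mathbf 1,x\rangle|$ over the entries. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\Delta\le\sqrt{m\ln(2M)/2}$.

Apply Lemma 2.5 to the mean type, with discount θ. Take U and $q_0$ to be the utility and payment of t, and take $\Delta_1=\Delta_2=\Delta(t)$. This gives
$$(1-\theta)R_M\le\frac m{Z(1-\theta)}+\frac{\sqrt{2m\ln(2M)}}\theta.$$
If $\ln(2M)\le c_1m$ for a sufficiently small $c_1=c_1(K,\varepsilon)$, then $R_M\le(1/K+\varepsilon)Km/Z$. ∎

### B.13 Proof of Proposition 4.2

**Part 1.** Let A be the set of inputs that have a nonzero coefficient somewhere in the network. The buyer can take all other goods for free, so she pays at most $\sum_{j\in A}t_j$. The revenue is at most $|A|/2$, while $\mathrm{Rev}(F)=m/2$.

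**Part 2.** Write $m=4s$ and split the goods into s quadruples. Consider the sets containing one good from each quadruple. A random such set meets a fixed one in more than $s/2$ goods with probability at most $e^{-s/8}$. So greedy selection gives sets $A_1,\dots,A_K$ whose pairwise intersections have size at most $s/2$.

For $v\in\{1/2,1\}^K$, let $F_v$ be uniform on the types $v_i\mathbf 1_{A_i}$. This prior has rank at most K. Offering each $A_i$ at price $v_is$ extracts the full surplus.

Suppose a network earns $0.995\,\mathrm{Rev}(F_v)$. By Markov's inequality, for at least 90% of the indices i, type i pays at least $v_is-s/20$. For such an index, consider the utility of the type $\mathbf 1_{A_i}$.

- If $v_i=1$, this utility is at most $s/20$.
- If $v_i=1/2$, type i buys an outcome at a price of at least $0.45s$. That outcome is worth at least twice its price to $\mathbf 1_{A_i}$, so the utility is at least $0.45s$.

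Thus comparing these K utilities with $s/4$ recovers v with at most $K/10$ errors.

Suppose every $F_v$ has such a network of size at most $S_0$. A Hamming ball of radius $K/10$ has at most $2^{0.47K}$ points. So these networks produce at least $2^{0.53K}$ comparison patterns. By Sauer's lemma, the sets $\{t:\text{the utility of }t\text{ is at least }s/4\}$ form a class of VC dimension greater than $K/10$.

After redundant zero units are removed, each network has at most $S_0$ maximum gates, each with at most $S_0+1$ affine arguments. Allow every gate to read x and all earlier gates. Membership in the sets above is then expressed by one existential formula over the reals. Its predicates are quadratic, and its length and number of parameters are polynomial in $S_0+m$.

Goldberg and Jerrum [6] show that classes defined by such formulas have VC dimension polynomial in the formula length and number of parameters. Hence $K\le(S_0+m)^{O(1)}$, which proves the claim. ∎
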